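# On the Higher Time Derivatives of the KL Divergence for a Generalized Langevin Annealing Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q_t$ be the density of a Langevin diffusion $X_t$ with a fixed or moving target $p_t$. Under standard assumptions, $t\mapsto \mathrm{KL}(q_t|p_t)$ is absolutely continuous. We ask how many derivatives it has. For an arbitrary smooth fixed target we prove that it is of class $C^n$ whenever $\log_+(q_0/p_0)$ has a moment of order $1+n/2$ under $q_0$. The bounds depend neither on the target nor on the dimension, and no weaker moment condition suffices. The result extends to moving targets under a Lyapunov condition. For dissipative targets with Lipschitz score, $n\ge2$ moments of $X_0$ give $n$ derivatives, and this number is optimal as well.

**Keywords:** Langevin diffusion, annealing, entropy dissipation, time regularity, sampling.

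## 1 Introduction

Let $\pi_t$, $t\in[0,T]$, be probability measures on $\mathbb R^d$ with densities $p_t=e^{-V_t}$. We study the diffusion

$$\mathrm dX_t=-\nabla V_t(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t, \tag{1}$$

whose generator is $L_t=\Delta-\nabla V_t\cdot\nabla$. For a given integer $n\ge1$ we impose the following conditions.

**Assumption 1.**

- *Smoothness:* $V\in C^\infty([0,T]\times\mathbb R^d)$, and (1) does not explode.
- *Lyapunov function:* There are a smooth $\psi\ge0$ and constants $a>0$, $b\ge0$ with $L_te^{\psi}\le(b-a\psi)e^\psi$.
- *Growth of the time derivatives:* There is $c\ge0$ such that for $1\le j\le n$,
$$|\partial_t^jV_t|\le c^j(j!)^2(1+\psi),\qquad |\nabla\partial_t^jV_t|\le c^j(j!)^2(1+\psi)^{1/2}.$$

The factorials only matter when $n\to\infty$. There are two main examples.

**(F) Fixed targets.** Every smooth positive probability density $p_t=p$ is admissible, with $\psi=0$, $a=1$, $b=c=0$ and any $T$. The diffusion is recurrent [9, Theorem 1.6.3] and hence does not explode.

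**(D) Dissipative paths.** If $x\cdot\nabla V_t\ge a|x|^2-b_0$ with $b_0\geq0$, we take $\psi=a|x|^2/4$ and $b=a(d+b_0)/2$, which also rules out explosion. The last condition then requires $|\partial_t^jV_t|\lesssim1+|x|^2$ and $|\nabla\partial_t^jV_t|\lesssim 1+|x|$. This covers geometric tempering, with a smooth schedule, between smooth potentials with Lipschitz and dissipative gradients.

For $t>0$ the law $\mu_t$ of $X_t$ has a positive density $q_t$, which is smooth in $(t,x)$. With $u_t=q_t/p_t$ it solves

$$\partial_tq_t=\nabla\cdot(\nabla q_t+q_t\nabla V_t)=\nabla\cdot(p_t\nabla u_t). \tag{2}$$

Interior parabolic estimates bound all derivatives of a solution of (2) locally by its $L^1$ norm. Thus solutions that converge in $L^1_{loc}$ converge in $C^\infty_{loc}$, and mixtures of solutions may be differentiated termwise. We write

$$H(t)=\mathrm{KL}(\mu_t|\pi_t),\qquad \ell=\log_+u_0+\psi,\qquad \|\ell\|_\kappa=\|\ell\|_{L^\kappa(\mu_0)},$$

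where the use of $\ell$ presupposes $\mu_0\ll\pi_0$.

## 2 Main results

The convergence analyses in [6, 17] rest on the identity

$$H'(t)=-\int q_t|\nabla\log u_t|^2\,\mathrm dx-\int q_t\,\partial_t\log p_t\,\mathrm dx. \tag{3}$$

Habring [11] derived it by mollification, see also [12, Lemma 4.2]. That argument gives absolute continuity of $H$, and therefore (3) for almost every $t$. Further derivatives are usually studied under a curvature bound, as in the Bakry–Émery calculus [3] or, for the entropic cost, in [7]. For a one-dimensional Gaussian target, smoothness of $H$ follows from [10, Proposition 7].

In general, formal differentiation gives, already for a fixed target,

$$H'''=\int\partial_t^3q\,\log u+3\int\frac{\partial_tq\,\partial_t^2q}{q}-\int\frac{(\partial_tq)^3}{q^2}.$$

Ever higher negative powers of $q$ appear, and no lower bound on $q$ holds uniformly over targets. So it is not evident that these derivatives exist, even for bounded $u_0$. We determine which moment conditions on the initial law guarantee that they do. We have not found this question in the literature.

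**Theorem 1.** *Let Assumption 1 hold and let $\|\ell\|_{1+n/2}<\infty$. Then $H\in C^n(0,T)$, identity (3) holds at every $t\in(0,T)$, and*

$$|H^{(n)}(t)|\le\Big(\frac Ct\Big)^n\,n!\;n^{n/2}\,\big(n+\|\ell\|_{1+n/2}\big)^{1+n/2}. \tag{4}$$

*The constant $C$ depends only on $a,b,c,T$. In case (F) it is an absolute constant.*

In case (F), a finite initial Rényi divergence of any order above one implies $\|\ell\|_\kappa=O(\kappa)$. Then $H$ is smooth and $|H^{(n)}(t)|\le (C'/t)^n(n!)^2$, whatever the target. For $n=1$, (4) bounds the relative Fisher information at each time by $C(1+\int\ell^{3/2}\mathrm d\mu_0)/t$, whereas integrating (3), as in [4], controls its time average.

The main step is a moment bound for $\partial_t^jq/q$. Pointwise first-order bounds of this type are known for time-independent generators, see [13] and [18, Section 4.3]. Our proof combines several known devices:

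- rescaling time by a parameter [1];
- the computation behind the analyticity of symmetric Markov semigroups on $L^{1+\eta}$ in a sector of angle about $\sqrt\eta$ [14, 16], see also [5];
- weighted energy estimates in the manner of Aronson [2];
- a level-set decomposition as in Yano's extrapolation [19].

The negative powers of $q$ are controlled by taking as weight a power, slightly below one, of a solution of the backward equation.

*Proof.* The constant $C$ may change from line to line. We repeatedly use the following consequence of Markov's inequality: for $A,\kappa\ge1$,

$$\mathbb Ee^Z\le A\quad\Longrightarrow\quad\|Z_+\|_{L^\kappa}\le\kappa+\log A. \tag{5}$$

Fix $t\in(0,T)$ and put

$$s_j=\frac{t^j\partial_t^jq_t}{j!\,q_t},\qquad S=\max_{1\le j\le n}|s_j|^{1/j},\qquad Y=1+|\log u_t|+\psi .$$

We will show that for $r\ge\max(n,2)$ and $\Lambda\ge\|\ell\|_{r/2}$,

$$\|S\|_{L^r(\mu_t)}\le C\sqrt{r(r+\Lambda)},\qquad\|Y\|_{L^{r/2}(\mu_t)}\le Cr(r+\Lambda). \tag{6}$$

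We first treat the case where $\ell\le\Lambda$ holds $\mu_0$-almost everywhere. Set

$$K=c+2c^2T^2,\qquad M=1+K+K/a,$$
$$\varepsilon=\frac1{6r},\qquad\theta=\frac1{6(r+\Lambda)},\qquad\eta=\frac\theta M,\qquad\rho=\frac{\sqrt{\eta\varepsilon}}8 .$$

**Complex time.** By truncation and mollification, $q_0$ is an $L^1$ limit of nonnegative $C_c^\infty$ functions of mass at most one that satisfy $\ell\le\Lambda+1$ on their support. For now let $q_0$ be such a function, supported in an open ball $B$. Let $q^B$ be the density of the process killed on leaving $B$.

For $\operatorname{Re}z>0$ define the Taylor polynomial

$$V_s^z=\sum_{j=0}^n\frac{((z-1)s)^j}{j!}\,\partial_s^jV_s,$$

and let $w=w^z$ solve

$$\partial_sw=z\,\nabla\cdot(\nabla w+w\nabla V_s^z)\ \text{ in }(0,t)\times B,\qquad w|_{\partial B}=0,\qquad w_0=q_0. \tag{7}$$

The principal part is $z\Delta$ and the other coefficients are bounded. By standard $L^2$ theory, the parabolic operator together with the initial trace is an isomorphism

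$$H^1(0,t;L^2)\cap L^2(0,t;H^2\cap H^1_0)\longrightarrow L^2((0,t)\times B)\times H_0^1(B).$$

It depends polynomially on $z$, so $z\mapsto w_t^z\in L^2(B)$ is holomorphic.

For real $z$ near $1$, the function $s\mapsto q^B_{zs}$ solves (7) with $V_{zs}$ in place of $V_s^z$. The two operators differ by $O(|z-1|^{n+1})$ in norm, hence so do the solutions. Consequently

$$\partial_z^jw_t^z\big|_{z=1}=t^j\partial_t^jq^B_t,\qquad 0\le j\le n. \tag{8}$$

From now on $|z-1|\le\rho$. With $v=w/p$ and $F=\nabla V_s^z-\nabla V_s$, equation (7) reads

$$\partial_sv=\frac zp\,\nabla\cdot\big(p(\nabla v+vF)\big)+v\,\partial_sV .$$

Since $ncT\rho\le\frac12$ and $j!\le n^{j-1}$ for $1\le j\le n$,

$$|F|\le\sum_{j=1}^n(cT\rho)^jj!\,\sqrt{1+\psi}\le2cT\rho\sqrt{1+\psi}. \tag{9}$$

**The weight.** Let $\varphi\in C_c^\infty(B)$ with $0\le\varphi\le1$, and let $\lambda>0$. Let $g\in C^{1,2}([0,t]\times\overline B)$ solve

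$$(\partial_s+L_s)g=0,\qquad g_t=\varphi+\lambda,\qquad g|_{\partial B}=\lambda.$$

Then $g\ge\lambda$, and Itô's formula gives $\int g_0q_0\le\int\varphi q_t^B+\lambda$. Define

$$G=g^{1-2\varepsilon}e^{\theta\psi},\qquad \gamma=\nabla\log G,\qquad P=(1-2\varepsilon)|\nabla\log g|^2+\theta|\nabla\psi|^2.$$

As $\theta\le\varepsilon$, the Cauchy–Schwarz inequality yields $|\gamma|^2\le(1-\varepsilon)P$. Therefore

$$\frac{(\partial_s+L_s)G}{G}=\theta e^{-\psi}L_se^\psi-P+|\gamma|^2\le\theta(b-a\psi)-\varepsilon|\gamma|^2. \tag{10}$$

**The energy estimate.** For $\delta>0$ let $h=(|v|^2+\delta^2)^{1/2}$ and $E(s)=\int_Bh^{1+\eta}Gp\,\mathrm dx$. Write $\bar v\nabla v/h^2=\alpha+i\beta$ with real vectors $\alpha,\beta$, and set $\zeta=\eta\alpha-i\beta+\gamma$. Dot products are bilinear. We have $\nabla h=h\alpha$ and

$$\nabla v\cdot\nabla(h^{\eta-1}\bar vG)=h^{1+\eta}G\big[(\alpha+i\beta)\cdot\zeta+\delta^2h^{-4}|\nabla v|^2\big],$$
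$$v\,\nabla(h^{\eta-1}\bar vG)=h^{1+\eta}G\big[\zeta-\delta^2h^{-2}((\eta-1)\alpha+\gamma)\big].$$

Since $h=\delta$ on $\partial B$, also

$$-\int h^{1+\eta}(L_sG)\,p=(1+\eta)\int h^{1+\eta}Gp\;\alpha\cdot\gamma+O(\delta^{1+\eta}).$$

We differentiate $E$, test the equation for $v$ with $h^{\eta-1}\bar vGp$, and insert these three identities. The $\delta^2$ term in the first has a favorable sign because $\operatorname{Re}z>0$. The one in the second is $O(\delta^\eta(1+|\nabla v|))$. Up to an error that vanishes in $L^1(0,t)$ as $\delta\to0$, we get $E'\le\int h^{1+\eta}Gp\,\Xi$, where

$$\Xi=\frac{(\partial_s+L_s)G}G+\eta\,\partial_sV+(1+\eta)\Big(\alpha\cdot\gamma-\operatorname{Re}\big[z(\alpha+i\beta+F)\cdot\zeta\big]\Big).$$

Put $D^2=\eta|\alpha|^2+|\beta|^2+\varepsilon|\gamma|^2$. Then

$$\operatorname{Re}[(\alpha+i\beta)\cdot\zeta]=\eta|\alpha|^2+|\beta|^2+\alpha\cdot\gamma,\qquad|\alpha+i\beta|\le \frac D{\sqrt\eta},\qquad|\zeta|\le\frac{2D}{\sqrt\varepsilon}.$$

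Using (10), then Young's inequality, then (9) and $\eta K\le\theta a$, we find

$$\begin{aligned}\Xi&\le\theta(b-a\psi)+\eta c(1+\psi)-D^2+\frac{4\rho D^2}{\sqrt{\eta\varepsilon}}+\frac{8|F|D}{\sqrt\varepsilon}\\&\le\theta(b-a\psi)+\eta c(1+\psi)+\frac{32|F|^2}\varepsilon\\&\le\theta(b-a\psi)+\eta K(1+\psi)\le b+K .\end{aligned}$$

We apply Gronwall's lemma and let $\delta\to0$. At $s=0$ we have $u_0^\eta e^{\theta\psi}\le e^{\theta(\Lambda+1)}\le2$ on the support of $q_0$, and $\int g_0^{1-2\varepsilon}q_0\le(\int g_0q_0)^{1-2\varepsilon}$. Letting $\lambda\to0$ gives, with $C_0=2e^{(b+K)T}$,

$$\int\varphi\,\Big|\frac{w_t^z}{p_t}\Big|^{1+\eta}e^{\theta\psi}p_t\,\mathrm dx\le C_0\Big(\int\varphi\,q_t^B\,\mathrm dx\Big)^{1-2\varepsilon}. \tag{11}$$

**Proof of (6) for bounded $\ell$.** Since $\pi_t$ is a probability measure, (11) and Hölder's inequality give $\int\varphi|w_t^z|\le C_0(\int\varphi q_t^B)^{1-3\varepsilon}$. By Cauchy's formula and (8),

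$$\int\varphi\,\frac{t^j|\partial_t^jq_t^B|}{j!}\,\mathrm dx\le C_0\rho^{-j}\Big(\int\varphi\,q^B_t\,\mathrm dx\Big)^{1-\frac1{2r}}.$$

Now let the approximate initial data converge and let $B\uparrow\mathbb R^d$. Then $q^B\to q$ in $L^1$, hence in $C^\infty_{loc}$, and the inequality passes to $q$. Approximating indicator functions almost everywhere and using Fatou's lemma, we obtain

$$\int_A|s_j|\,\mathrm d\mu_t\le C_0\rho^{-j}\mu_t(A)^{1-\frac1{2r}}\qquad\text{for all Borel sets }A.$$

The choice $A=\{|s_j|>yC_0\rho^{-j}\}$ gives $\mu_t(A)\le y^{-2r}$. Thus $\|s_j\|_{L^r(\mu_t)}\le2C_0\rho^{-j}$ and $\int S^r\mathrm d\mu_t\le n(2C_0/\rho)^r$. This is the first bound in (6), because $1/\rho=48\sqrt{Mr(r+\Lambda)}$.

The same limit in (11), with $z=1$ and $\varphi\uparrow1$, gives $\int e^{\eta(\log u_t+M\psi)}\mathrm d\mu_t\le C_0$. Moreover $\int u_t^{-1}\mathrm d\mu_t=1$ and

$$Y\le1+(\log u_t+M\psi)_++2\log_-u_t.$$

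The second bound now follows from (5).

**Proof of (6) in general.** Write $\mu_0=\sum_{k\ge1}m_k\mu_0^k$, where $\mu_0^k$ is $\mu_0$ conditioned on $\{k-1\le\ell<k\}$ and terms with $m_k=0$ are omitted. A superscript $k$ refers to the solution started from $\mu^k_0$. The bounded case applies to it with $\Lambda_k=k+\log(1/m_k)$. Since $\sum_km_ke^{\Lambda_k-2k}\le1$, (5) yields

$$\Big(\sum_km_k\Lambda_k^{r/2}\Big)^{2/r}\le \frac r2+2+2\|\ell\|_{r/2}.$$

Each $s_j$ is the average of the $s_j^k$ with weights $m_kq_t^k/q_t$. As $r\ge n$, Jensen's inequality gives

$$q_tS^r\le\sum_km_k\,q_t^k\,(S^k)^r. \tag{12}$$

Integration proves the first bound in (6). For the second, use $Y\le Y^k+\log_+(q_t/q_t^k)+\log_-u_t$. Under the measure $m_k\mu_t^k(\mathrm dx)$ on pairs $(k,x)$, the last two terms have $L^{r/2}$ norm at most $r/2$ by (5).

We also record that, for compact $J\subset(0,T)$,

$$\lim_{R\to\infty}\ \sup_{t\in J}\int_{|x|>R}(n+S)^r\,\mathrm d\mu_t=0. \tag{13}$$

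Indeed, by Cauchy–Schwarz and the bounded case with $2r$, the $k$th term of (12) contributes at most $C_rm_k(1+\Lambda_k)^{r/2}\mu_t^k(|x|>R)^{1/2}$. The coefficients are summable, and each family $(\mu^k_t)_{t\in J}$ is tight.

**Differentiation under the integral.** The Taylor coefficients of $\tau\mapsto q_{t(1+\tau)}/q_t$ up to order $n$ are the $s_j$, and $|s_j|\le S^j$. Those of its logarithm are therefore majorized by the coefficients of

$$-\log\Big(1-\frac{S\tau}{1-S\tau}\Big)=\log\frac{1-S\tau}{1-2S\tau}.$$

Hence

$$\frac{t^j}{j!}|\partial_t^j\log q_t|\le(2S)^j,\qquad1\le j\le n. \tag{14}$$

In addition, $t^j|\partial_t^jV_t|/j!\le(cTn)^j(1+\psi)$. Leibniz' rule gives

$$\frac{t^j}{j!}\big|\partial_t^j(q_t\log u_t)\big|\le C^jq_t\,Y(n+S)^j,\qquad0\le j\le n.$$

Take $r=n+2$ and apply Hölder's inequality with exponents $r/2$ and $r/n$. By (6) and (13), the integrals of these derivatives over $\{|x|\le R\}$ converge as $R\to\infty$, locally uniformly in $t$. Thus $H\in C^n$, and it may be differentiated under the integral sign. Furthermore

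$$|H^{(n)}(t)|\le n!\,(C/t)^n\,\|Y\|_{L^{r/2}(\mu_t)}\|n+S\|_{L^r(\mu_t)}^n,$$

which gives (4).

**The identity at every time.** The preceding step also shows $\int\partial_tq_t=0$ and

$$H'(t)=\int\partial_tq_t\log u_t+\int q_t\,\partial_tV_t,$$

with absolutely convergent integrals. Fix $t$ and $y>0$, and take cutoffs $\chi_R\uparrow1$ with $|\nabla\chi_R|\le C/R$. Testing (2) with $\chi_R^2(y-u)_+$ shows that $I_R=\int_{\{u<y\}}\chi_R^2|\nabla u|^2p$ satisfies

$$\Big|I_R-\int\chi_R^2(y-u)_+\,\partial_tq\Big|\le \frac{Cy}R\sqrt{I_R}.$$

So $I_R$ stays bounded, and in the limit

$$\int_{\{u<y\}}|\nabla u|^2p=\int\big[(y-u)_+-(y-1)_+\big]\partial_tq .$$

We integrate against $y^{-2}\mathrm dy$ on $(0,\infty)$. The bracket has constant sign in $y$ and integrates to $-\log u$, so Fubini's theorem applies. The result is $\int p|\nabla u|^2/u=-\int\partial_tq\log u$, which proves (3). ∎

A Lipschitz score, as assumed in [12], saves two derivatives. In that setting $\ell$ grows at most like $|x|^2$ after any positive time, so Theorem 1 would ask for $n+2$ moments of $X_0$.

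**Theorem 2.** *Let $n\ge2$, let Assumption 1 hold in the form (D), and let $\nabla^2V$ be bounded. If $\mathbb E|X_0|^n<\infty$, then $H\in C^n(0,T)$. The initial law need not have a density.*

*Proof.* Fix a compact interval $J\subset(0,T)$. Constants may now depend on $V,d,n,J$, and we write $\langle y\rangle=1+|y|$. Let $\Gamma_t(y,\cdot)$ be the density of $X_t$ given $X_0=y$. Let $\xi_t$ be the flow of $\dot x=-\nabla V_t(x)$, which is bi-Lipschitz uniformly in $t$.

For additive noise and a uniformly Lipschitz drift, the density estimates of [8, Theorem 1.1] (see also [15]) state that, for $t$ in any compact subset of $(0,T]$,

$$C^{-1}e^{-C|x-\xi_t(y)|^2}\le\Gamma_t(y,x)\le Ce^{-|x-\xi_t(y)|^2/C}. \tag{15}$$

Restart the process at $t_0=\frac12\min J$ from $\Gamma_{t_0}(y,\cdot)$. Then $\ell\le C\langle x\rangle^2$, so $\|\ell\|_\kappa\le C_\kappa\langle y\rangle^2$. If $S^y$ denotes the quantity $S$ for $\Gamma_t(y,\cdot)$, (6) gives

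$$\|S^y\|_{L^r(\Gamma_t(y,\cdot))}\le C_r\langle y\rangle,\qquad t\in J,\quad r<\infty. \tag{16}$$

In particular, for $1\le j\le n$, the function $|\partial_t^j\Gamma_t(y,\cdot)|$ has moments of all orders, uniformly in $t\in J$, and $\int\partial_t^j\Gamma_t\,\mathrm dx=0$.

Partition $\mathbb R^d$ into half-open unit lattice cubes, and let $m(y)$ be the $\mu_0$-mass of the cube containing $y$. For large integers $N$ put

$$\Omega_N=[-N,N)^d,\qquad q^N_t=\int_{\Omega_N}\Gamma_t(y,\cdot)\,\mu_0(\mathrm dy),\qquad H_N=\int q^N(\log q^N+V).$$

Then $q^N\uparrow q$ in $C^\infty_{loc}$. Since $|q^N\log q^N|\le C\langle x\rangle^2q+e^{-|x|^2/2}$, dominated convergence gives $H_N\to H$ pointwise.

Theorem 1, applied from time $t_0$ after normalization, shows that $H_N\in C^n$. Moreover $H_N^{(n)}=\mathrm I_N+\mathrm{II}_N+\mathrm{III}_N$, where

$$\begin{aligned}\mathrm I_N&=\sum_{i=1}^n\binom ni\int\partial_t^{n-i}q^N\,\partial_t^i\log q^N\,\mathrm dx,\\ \mathrm{II}_N&=\int_{\Omega_N}\int\partial_t^n\Gamma_t(y,x)\log\frac{q^N_t(x)}{m(y)}\,\mathrm dx\,\mu_0(\mathrm dy),\\ \mathrm{III}_N&=\int_{\Omega_N}\int\partial_t^n\big(\Gamma_t(y,x)V_t(x)\big)\,\mathrm dx\,\mu_0(\mathrm dy).\end{aligned}$$

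It suffices to show that each term converges uniformly on $J$.

**The first term.** The integrand converges locally uniformly in $(t,x)$. By (14) and the Jensen argument of (12), it is bounded by $C\int\Gamma_t(y,x)(S^y)^n\mu_0(\mathrm dy)$. By (16), the integral of this bound over $\{|x|>R\}$ is at most

$$C\int\langle y\rangle^n\,\mathbb P_y(|X_t|>R)^{1/2}\,\mu_0(\mathrm dy).$$

This tends to zero as $R\to\infty$, uniformly on $J$.

**The second term.** For $y\in\Omega_N$, the whole cube containing $y$ lies in $\Omega_N$. So (15) gives $q_t^N(x)/m(y)\ge C^{-1}e^{-C|x-\xi_t(y)|^2}$. Together with $(\log_+s)^2\le s$ and the upper bound in (15), this yields

$$\int\Gamma_t(y,x)\log^2\frac{q_t^N(x)}{m(y)}\,\mathrm dx\le C\omega(y),\qquad\omega(y)=1+\frac1{m(y)}\int e^{-|y-y'|^2/C}\mu_0(\mathrm dy').$$

By (16), the inner integral in $\mathrm{II}_N$ is at most $C\langle y\rangle^n\omega(y)$ in modulus. This function is $\mu_0$-integrable, since summing over the cubes $Q$ gives

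$$\int\frac{\langle y\rangle^n}{m(y)}e^{-|y-y'|^2/C}\mu_0(\mathrm dy)\le\sum_Q\sup_{y\in Q}\,\langle y\rangle^ne^{-|y-y'|^2/C}\le C\langle y'\rangle^n .$$

For fixed $y$ the inner integral converges uniformly on $J$, because $\log(q/q^N)\to0$ locally uniformly and $0\le\log(q/q^N)\le C_y\langle x\rangle^2$. Dominated convergence in $y$ completes this step.

**The third term.** It is enough to bound the inner integral by $C\langle y\rangle^n$. We use Leibniz' rule. For the term $\int V\partial_t^n\Gamma$, we differentiate (2) $n-1$ times in $t$ and test with $\chi_RV$. The cutoff can be removed since all moments are finite. The inner integral becomes a linear combination of

$$\int\partial_t^{n-i}\Gamma\;\partial_t^iV\quad(2\le i\le n),\qquad\int\partial_t^{n-1-i}\Gamma\;\nabla\partial_t^iV\cdot\nabla V\quad(1\le i\le n-1),$$

and

$$\int\partial_t^{n-1}\Gamma\,\big(\Delta V+\partial_tV-|\nabla V|^2\big).$$

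The first two kinds are $O(\langle y\rangle^{n-2}\langle y\rangle^2)$ by (15) and (16). In the last one, $\int\partial_t^{n-1}\Gamma=0$ lets us subtract the value of $\partial_tV-|\nabla V|^2$ at $\xi_t(y)$. This function has gradient $O(\langle x\rangle)$, and $\Delta V$ is bounded. What remains therefore has $L^2(\Gamma_t(y,\cdot))$ norm $O(\langle y\rangle)$, and (16) gives the bound $C\langle y\rangle^n$. ∎

Both theorems are sharp already for fixed targets on the line. The idea is that mass with density ratio $e^{y}$ can travel at a speed of order $\sqrt y$. Its arrival time at a steep drop of $V$ is then determined up to about $y^{-1/2}$, so each time derivative costs a factor $\sqrt y$.

**Theorem 3.** *Let $d=1$. In each of the following cases there are a smooth fixed target $p=e^{-V}$ and an initial law with $H(0)<\infty$ such that $H$ is not $n$ times differentiable at any positive rational time.*

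1. *Let $n\ge1$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{y\to\infty}\Phi(y)/y^{1+n/2}=0$. One can arrange that $\int\Phi(\ell)\,\mathrm d\mu_0<\infty$, that $xV'(x)\ge x^2$, and that $p'$ is Lipschitz.*
2. *Let $n\ge3$. One can arrange that $1\le V''\le2$ and that $\mathbb E|X_0|^s<\infty$ for all $0<s<n$.*

Thus $\int\Phi(\ell)\,\mathrm d\mu_0<\infty$ implies $H\in C^n$ for all fixed targets **if and only if** $\liminf_{y\to\infty}\Phi(y)/y^{1+n/2}>0$.

The target in part 1 satisfies Assumption 1 of [11] as printed, where the Lipschitz condition is placed on $\nabla p$. Under that assumption alone, "almost every $t$" therefore cannot be improved to "every $t$". Part 2 shows that finite initial divergence does not give a third derivative, even for a strongly log-concave target with Lipschitz score. For $n=2$, Theorem 2 is sharp simply because $H$ is infinite without a second moment.

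*Proof.* Let $(\tau_k)_{k\ge1}$ visit every positive rational infinitely often. We take

$$\mu_0=m_0\pi+\sum_{k\ge1}m_k\sigma^k,\qquad m_0=1-\sum_{k\ge1}m_k.$$

The $k$th block consists of a modification of $V$ starting at a point $R_k$, a law $\sigma^k\le e^{y_k}\pi$ with $y_k\ge1$, a mass $m_k$, and a step $\delta_k$. The blocks are chosen inductively, with $R_{k+1}\ge4e^{2\tau_k}R_k$. All asymptotics refer to $R_k\to\infty$ with the earlier blocks fixed, and they are uniform in the later blocks.

Let $H_k(t)$ be the divergence at time $t$ of the process started from $\sigma^k$, and define

$$\mathcal D_kf=\sum_{j=0}^{n+1}(-1)^j\binom{n+1}jf\big(\tau_k+(1-2j)\delta_k\big).$$

Exactly one node lies to the right of $\tau_k$.

**Reduction to one block.** It suffices to achieve

$$\delta_k\to0,\qquad m_ky_k\to0,\qquad\log\frac1{m_k}=o(|\mathcal D_kH_k|),\qquad m_k|\mathcal D_kH_k|\ge\frac{\delta_k^n}4. \tag{17}$$

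Indeed, we may then require $\delta_k\le1/k$, $m_1y_1\le\frac14$, and $m_ky_k\le m_{k-1}/2$ for $k\ge2$. This gives $\sum_{j>k}m_jy_j\le m_k$ and $H(0)<\infty$. Every mixture satisfies

$$0\le\sum_iw_i\,\mathrm{KL}(\nu_i|\pi)-\mathrm{KL}\Big(\sum_iw_i\nu_i\,\Big|\,\pi\Big)\le\sum_iw_i\log\frac1{w_i}.$$

We apply this at each node to the three parts of $\mu_t$ with indices below, equal to, and above $k$.

The last part contributes at most $m_k$. For the first, Theorem 1 bounds the $(n+1)$th derivative of its divergence near $\tau_k$ in terms of $n,\tau_k,y_1,\dots,y_{k-1}$ alone. In particular, this bound does not depend on the remaining choices in $V$. Hence, for $R_k$ large,

$$|\mathcal D_kH|\ge m_k|\mathcal D_kH_k|-O\Big(m_k\log\frac1{m_k}\Big)-O(\delta_k^{n+1})\ge\frac{\delta_k^n}8 .$$

If $H$ were $n$ times differentiable at a rational $\tau$, Taylor's formula would give $\mathcal D_kH=o(\delta_k^n)$ along the indices with $\tau_k=\tau$. This is a contradiction.

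Below we often drop the index $k$. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**The blocks for part 1.** Let $y\to\infty$ along a sequence on which $\Phi(y)/y^{1+n/2}\to0$. Let $\omega\to\infty$ so slowly that $\omega\le\log y$ and $\omega^{2n}\Phi(y)/y^{1+n/2}\to0$. Put

$$R=\frac{\sqrt y}\omega,\qquad\delta=\frac\omega R,\qquad m=\frac{\delta^n}y,$$
$$V(x)=\frac{x^2}2+\sum_k\frac{y_k}2\,\chi(x-R_k)+\log Z.$$

The normalizing constant satisfies $1\le Z\le3$, and $xV'\ge x^2$. The function $p''$ is bounded, since $|p''|\le Cy^2e^{-R^2/2}$ on $[R,R+1]$.

Let $x_k=e^{\tau_k}R_k$, $A_k=[x_k,\infty)$ and $\sigma^k=\pi(\cdot\,|A_k)$. Since $R^2=o(y)$,

$$\pi(A_k)=e^{-y/2+o(y)},\qquad\pi([R+1,\infty))=e^{-y/2+o(y)},\qquad\pi([R-1,\infty))=e^{o(y)}.$$

In particular $\sigma^k\le e^y\pi$.

Start $X$ from $\sigma^k$. Let $U$ solve $\mathrm dU=-U\mathrm dt+\sqrt2\,\mathrm dW$ with the same noise and $U_0=X_0$. Then $X\le U$, and $X=U$ until $U$ leaves $[R+1,R_{k+1}]$. Since $V'\ge1$ on $A_k$, we have $\mathbb P(X_0>x_k+s)\le e^{-s}$. Hence $\sup_{t\le\tau+1}|U_t-e^{\tau-t}R|$ is bounded in probability. As $R\delta=\omega\to\infty$, with probability $1-o(1)$,

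$$X_t\ge R+1\ \text{ for all }t\le\tau-\delta,\qquad X_{\tau+\delta}\le R-1 .$$

For $t\le\tau-\delta$, data processing applied to the set $[R+1,\infty)$ gives $H_k(t)\ge y/2+o(y)$. Also $H_k(t)\le-\log\pi(A_k)$, so $H_k(t)=y/2+o(y)$.

By reversibility, the density of $X_t$ relative to $\pi$ is $x\mapsto\mathbb P_x(X_t\in A_k)/\pi(A_k)$. It is nondecreasing, because solutions driven by the same noise preserve order. It is therefore at most $1/\pi([R-1,\infty))=e^{o(y)}$ on $(-\infty,R-1]$, and at most $e^y$ everywhere. Thus $H_k(\tau+\delta)=o(y)$. We conclude that $\mathcal D_kH_k=-y/2+o(y)$, and (17) follows.

Finally, $\ell=0$ to the left of $x_1$. On $[x_k,x_{k+1})$ we have $u_0\le1/\pi(A_k)\le e^{y_k}$. With $A_0=\mathbb R$ and $y_k$ large,

$$\mu_0([x_k,x_{k+1}))\le m_k+\frac{\pi(A_k)}{\pi(A_{k-1})}\le2m_k.$$

We may require $m_k\Phi(y_k)\le2^{-k}$, and then $\int\Phi(\ell)\,\mathrm d\mu_0<\infty$.

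**The blocks for part 2.** Define $V$ by normalization, $V'(0)=0$ and

$$V''(x)=1+\sum_k\chi(x-R_k)\,\chi(2R_k+1-x).$$

Let $\xi$ solve $\dot\xi=-V'(\xi)$ with $\xi(\tau)=R$, so that $\xi(0)\le e^{2\tau}R$. Let $\sigma^k$ be uniform on $[\xi(0),\xi(0)+1]$, which allows $y=O(R^2)$. Put $\delta=(\log R)/R$ and $m=\delta^n$. Then $my\to0$ because $n\ge3$.

Start $X$ from $\sigma^k$ and set $Z_t=X_t-\xi(t)$. Since $1\le V''\le2$, Itô's formula gives $\mathbb EZ_t^2\le1$ and $|\frac{\mathrm d}{\mathrm dt}\mathbb EZ_t|\le2$. The stochastic flow has spatial derivative at least $e^{-2t}$, so the density of $X_t$ is at most $e^{2t}$. Together with the variance bound, this shows that the differential entropy of $X_t$ is $O(1)$ for $t\le\tau+1$. Hence

$$H_k(t)=V(\xi(t))+V'(\xi(t))\,\mathbb EZ_t+O(1).$$

The second term is $O(R)$-Lipschitz in $t$, so it contributes $O(\log R)$ to $\mathcal D_kH_k$.

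The function $f=V\circ\xi$ satisfies $f''=2V''(\xi)V'(\xi)^2$. In the range $|t-\tau|\le(2n+1)\delta$, this equals $(4+o(1))R^2$ for $t\le\tau-1/R$ and $(2+o(1))R^2$ for $t\ge\tau$. It is $O(R^2)$ in between. Up to a quadratic polynomial, which $\mathcal D_k$ annihilates,

$$f(t)=-R^2(t-\tau)_+^2+o(R^2\delta^2).$$

Therefore $\mathcal D_kH_k=-(1+o(1))\log^2R$, and (17) holds. We may also require $m_k(e^{2\tau_k}R_k+1)^{n-1/k}\le2^{-k}$, which makes all moments of order below $n$ finite. ∎

## References

[1] S. B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).

[2] D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73 (1967).

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

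[5] A. Carbonaro, O. Dragičević. Functional calculus for generators of symmetric contraction semigroups. *Duke Math. J.* 166 (2017).

[6] O. Chehab, A. Korba, A. Stromme, A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. *ICLR*, 2025.

[7] G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. arXiv:1912.10555.

[8] F. Delarue, S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* 259 (2010).

[9] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. 2nd ed., De Gruyter, 2011.

[10] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. arXiv:1004.3332.

[11] A. Habring. On the time derivative of the KL divergence for a generalized Langevin annealing scheme. arXiv:2511.11956.

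[12] A. Habring, M. Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. *ICML*, 2026. arXiv:2601.22349.

[13] R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1 (1993).

[14] V. A. Liskevich, M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* 123 (1995).

[15] S. Menozzi, A. Pesce, X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272 (2021).

[16] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[17] S. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. arXiv:1903.08568.

[18] *Li–Yau inequalities on Dirichlet spaces*. Preprint, arXiv:2612.09973.

[19] S. Yano. Notes on Fourier analysis (XXIX): an extrapolation theorem. *J. Math. Soc. Japan* 3 (1951).
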